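\documentclass[preprint]{elsarticle}
\usepackage{amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hb}{\hat{\beta}}
\journal{}

\begin{document}

\begin{frontmatter}
\title{A short proof of the sharp oracle bounds for Slope and Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
We give one short, self-contained proof of the sharp oracle inequalities and the $\ell_q$ estimation bounds of \cite{zhou2021} for Slope and Lasso. A single comparison between the estimation error and the prediction error yields all the bounds for both estimators, whether or not the parameter vector is sparse, with the same or smaller constants.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Suppose that we observe $y=f+\xi\in\mathbb{R}^n$ with $\xi\sim N(0,\sigma^2I_{n\times n})$, and wish to approximate $f$ by $X\beta$, where $X\in\mathbb{R}^{n\times p}$ is given and $\beta$ is close to an $s$-sparse vector. Write $\norm{\cdot}_n=\norm{\cdot}_2/\sqrt n$ on $\mathbb{R}^n$, and let $v_1^\sharp\geq\cdots\geq v_p^\sharp$ be the sorted absolute entries of $v\in\mathbb{R}^p$. Given weights $\lambda_1\geq\cdots\geq\lambda_p\geq0$ with $\lambda_1>0$, the Slope estimator \cite{bogdan2015} is any
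\begin{align}
\hb\in\mathop{\arg\min}_{\beta\in\mathbb{R}^p}\ \norm{y-X\beta}_n^2+2\norm{\beta}_*,\qquad \norm{\beta}_*=\sum_{j=1}^p\lambda_j\beta_j^\sharp. \label{estimator}
\end{align}
Equal weights give the Lasso \cite{tibshirani1996}. Under conditions of Restricted Eigenvalue (RE) type, \cite{bellec2018} proves sharp oracle inequalities with the minimax rate $(s/n)\log(p/s)$ for both estimators. Theorems 1 and 2 of \cite{zhou2021} extend them to approximately sparse vectors and to the $\ell_q$ error with $2\leq q\leq\infty$.

The proofs in \cite{bellec2018,zhou2021} bound the noise by a maximum of two terms, ask which term is larger, and then ask whether the error lies in the RE cone. In \cite{zhou2021} this takes three cases for the oracle inequality, two for the sparse $\ell_q$ bound and two for the non-sparse one, and all seven are treated again for Slope. The analysis of decomposable norms in \cite[Theorem 4.3]{bellec2017} follows the same pattern. A concentration argument in \cite{bellec2016} avoids comparing the two noise terms, but it controls only the prediction error.

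We show that one comparison can replace all these cases. Let $u=\hb-\beta$. Both the dominance of the second noise term and membership of the cone serve only to bound $\norm{u}_q$ by a multiple of $\norm{Xu}_n$. We therefore take the larger of the two multiples and ask directly whether this bound holds. If it does, completing a square gives the results. If it does not, the RE condition puts $u$ outside the cone, and only the approximation error remains. Neither the weights nor the sparsity of $\beta$ needs separate treatment.

The ingredients are known, and we prove them where they are used. The ordering of coordinates in (\ref{penalty}) comes from \cite[Lemma A.1]{bellec2018} and \cite[Lemma 1]{zhou2021}. Obtaining leading constant one from first-order optimality goes back to \cite{koltchinskii2011}; see also \cite[Lemma A.2]{bellec2018}. An RE type condition is used in contrapositive form in \cite{zhou2019}, and the passage from such conditions to inequalities of null space type \cite{juditsky2011,dirksen2018} is closely related. Our contribution is the common threshold for the noise and the design, and the resulting simultaneous proof of all the bounds.

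Section 2 contains the key lemma and the theorem for the Lasso, and Section 3 the theorem for Slope. Both theorems are deterministic statements on a noise event, whose probability is bounded in Section 4 for completeness. Section 5 concludes.

\section{Lasso estimator}

Throughout, we fix $s\in\{1,\ldots,p\}$, $q\in[2,\infty]$, $\delta_0\in(0,1)$, $\gamma\in(0,1)$ and $\tau\in[0,1-\gamma)$, and put
\[
\rho=\gamma+\tau,\qquad c_0=c_0(\gamma,\tau)=\frac{1+\rho}{1-\rho}.
\]
A bound with $\tau$ in a denominator is void when $\tau=0$. The noise event of \cite{bellec2018,zhou2021} is
\begin{align}
\Omega=\Big\{\tfrac1n\xi^TXv\leq H(v)\vee G(v)\ \text{ for all }v\in\mathbb{R}^p\Big\},\qquad H(v)=\sum_{j=1}^p\mu_jv_j^\sharp,\quad G(v)=\eta\norm{Xv}_n, \label{event}
\end{align}
where $\mu_j=(4+\sqrt2)\sigma\sqrt{\log(2p/j)/n}$ and $\eta=(4+\sqrt2)\sigma\sqrt{\log(1/\delta_0)/n}$.

We begin with general weights. By the rearrangement inequality, $\norm{v}_*$ is the maximum of $\sum_j\lambda_j|v_{\phi(j)}|$ over all permutations $\phi$; in particular, it is convex. Reading $q/(q-1)$ as $1$ when $q=\infty$, set
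\[
\Lambda=\Lambda_q(s)=\Big(\sum_{j\leq s}\lambda_j^{\frac{q}{q-1}}\Big)^{1-1/q},\qquad T(v)=\sum_{j>s}\lambda_jv_j^\sharp,\qquad \sigma_s(v)_*=\min_{\norm{z}_0\leq s}\norm{v-z}_*,
\]
and define $\sigma_s(v)_1$ in the same way from $\norm{\cdot}_1$. Then
\begin{align}
\norm{v}_*\leq\Lambda\norm{v}_q+T(v),\qquad T(v)\leq\sigma_s(v)_*. \label{tail}
\end{align}
The first bound is H\"older's inequality. The second holds because $\lambda_j\leq\lambda_{j-s}$ and $v_j^\sharp\leq(v-z)_{j-s}^\sharp$ whenever $j>s$ and $z$ is $s$-sparse.

The following lemma carries the whole argument. Its two hypotheses, one on the noise and one on the design, share the constant $K$.

\begin{lemma}\label{key}
Let $K>0$ be such that, for all $v\in\mathbb{R}^p$,
\begin{align}
\tfrac1n\xi^TXv&\leq\gamma\big(\Lambda\norm{v}_q\vee K\norm{Xv}_n\big)+\gamma T(v), \label{noise}\\
\Lambda\norm{v}_q&\leq K\norm{Xv}_n\quad\text{whenever}\quad\norm{v}_*\leq(1+c_0)\Lambda\norm{v}_q. \label{design}
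\end{align}
Put $M=(1+\rho)K$. For all $f\in\mathbb{R}^n$ and $\beta\in\mathbb{R}^p$, every solution $\hb$ of (\ref{estimator}) obeys
\begin{align}
2\tau\norm{\hb-\beta}_*+\norm{X\hb-f}_n^2-\norm{X\beta-f}_n^2\leq M^2+4T(\beta). \label{key1}
\end{align}
When $f=X\beta^*$, it also obeys
\begin{align}
\Lambda\norm{\hb-\beta^*}_q&\leq\frac{M^2}{1+\rho}\quad\text{if $\beta^*$ is $s$-sparse}, \label{key2}\\
\Lambda\norm{\hb-\beta^*}_q&\leq\frac{2M^2+T(\beta^*)}{1+\rho}\vee\frac{(1-\rho)T(\beta^*)}{\tau}. \label{key3}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Write $u=\hb-\beta$, $a=\Lambda\norm{u}_q$, $b=T(u)$, $r=\norm{Xu}_n$ and $t=T(\beta)$. Number the coordinates so that $|\beta_j|=\beta_j^\sharp$ for $j\leq s$ and $|u_{s+1}|\geq\cdots\geq|u_p|$. For $j>s$, at most $j-1$ entries of $u$ exceed $|u_j|$ in absolute value, so $|u_j|\geq u_j^\sharp$. The rearrangement, triangle and H\"older inequalities give
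\begin{align}
\norm{\hb}_*\geq\sum_{j\leq s}\lambda_j(|\beta_j|-|u_j|)+\sum_{j>s}\lambda_j(|u_j|-|\beta_j|)\geq(\norm{\beta}_*-t)-a+b-t. \label{penalty}
\end{align}
Compare the objective in (\ref{estimator}) at $\hb$ and at $(1-\varepsilon)\hb+\varepsilon\beta$, use the convexity of $\norm{\cdot}_*$, divide by $2\varepsilon$ and let $\varepsilon\downarrow0$. Together with (\ref{penalty}), this gives
\[
\tfrac1n(X\hb-y)^TXu\leq\norm{\beta}_*-\norm{\hb}_*\leq a-b+2t.
\]
Add to this (\ref{noise}) with $v=u$ and the bound $\tau\norm{u}_*\leq\tau(a+b)$. The left side of (\ref{key1}) equals $L:=2\tau\norm{u}_*+\frac2n(X\hb-f)^TXu-r^2$, so we obtain
\begin{align}
L\leq2(1+\rho)(a\vee Kr)-2(1-\rho)b-r^2+4t. \label{master}
\end{align}
Now compare $a$ with $Kr$.
\begin{itemize}
\item[(i)] If $a\leq Kr$, then $L\leq2Mr-r^2+4t\leq M^2+4t$.
\item[(ii)] If $a>Kr$, then (\ref{design}) forces $(1+c_0)a<\norm{u}_*\leq a+b$. Hence $(1+\rho)a<(1-\rho)b$, and $L<4t$.
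\end{itemize}
This proves (\ref{key1}). For $f=X\beta^*$ and $\beta=\beta^*$ we have $L=2\tau\norm{u}_*+r^2$. As $1+c_0=2/(1-\rho)$, the same two lines then say, respectively, that
\[
a\leq K\sqrt{M^2+4t}\qquad\text{or}\qquad\tau a<(1-\rho)t.
\]
Since $M\sqrt{M^2+4t}\leq2M^2+t$, this gives (\ref{key3}). For $t=0$ the second alternative is impossible and the first is (\ref{key2}). \hfill$\square$

\medskip
All that remains is to identify $K$ for each estimator. For the Lasso, where $\lambda_1=\cdots=\lambda_p=\lambda$, the assumption on the design in \cite{zhou2021} is the following.

\begin{definition}[$SRE(q,s,c_0)$ condition]
Every column of $X$ has $\norm{\cdot}_n$ norm at most $1$, and
\[
\theta_q(s,c_0):=\min\Big\{\frac{\norm{Xv}_n}{\norm{v}_q}:\ v\neq0,\ \norm{v}_1\leq(1+c_0)s^{1-1/q}\norm{v}_q\Big\}>0.
\]
\end{definition}

Put $\delta(\lambda)=\exp\big(-n\gamma^2\lambda^2/((4+\sqrt2)\sigma)^2\big)$. The tuning parameter is required to satisfy
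\begin{align}
\lambda\geq\frac{(4+\sqrt2)\sigma}{\gamma}\sqrt{\frac{\log(2ep/s)}{n}}. \label{lambda}
\end{align}

\begin{theorem}[Theorem 1 in \cite{zhou2021}]\label{lasso}
Suppose that $SRE(q,s,c_0(\gamma,\tau))$ and (\ref{lambda}) hold, and set
\[
C_{\gamma,\tau}=(1+\gamma+\tau)^2\left(\frac{\log(1/\delta_0)}{s\log(1/\delta(\lambda))}\vee\frac{s^{1-2/q}}{\theta_q^2(s,c_0(\gamma,\tau))}\right).
\]
On $\Omega$, for all $f\in\mathbb{R}^n$ and $\beta\in\mathbb{R}^p$, the Lasso estimator obeys
\begin{align}
2\tau\lambda\norm{\hb-\beta}_1+\norm{X\hb-f}_n^2\leq\norm{X\beta-f}_n^2+C_{\gamma,\tau}\lambda^2s+4\lambda\sigma_s(\beta)_1. \label{l1}
\end{align}
When $f=X\beta^*$, it also obeys, on $\Omega$,
\begin{align}
\norm{\hb-\beta^*}_1&\leq\frac{C_{\gamma,\tau}}{2\tau}\lambda s+\frac2\tau\sigma_s(\beta^*)_1, \label{l2}\\
\norm{\hb-\beta^*}_q&\leq\frac{C_{\gamma,0}}{1+\gamma}\lambda s^{1/q}\quad\text{if $\beta^*$ is $s$-sparse}, \label{l3}\\
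\norm{\hb-\beta^*}_q&\leq\Big(\frac{2}{1+\gamma}\vee\frac{1-\gamma-\tau}{4\tau}\Big)C_{\gamma,\tau}\lambda s^{1/q}+\Big(\frac{1}{1+\gamma}\vee\frac{1-\gamma-\tau}{\tau}\Big)s^{1/q-1}\sigma_s(\beta^*)_1. \label{l4}
\end{align}
\end{theorem}

\noindent{\bf Proof.} Here $\norm{\cdot}_*=\lambda\norm{\cdot}_1$, $\Lambda=\lambda s^{1-1/q}$ and $T(v)=\lambda\sigma_s(v)_1$. Take $K=(\eta/\gamma)\vee(\Lambda/\theta_q(s,c_0))$. Then (\ref{design}) holds, and $M^2=C_{\gamma,\tau}\lambda^2s$ because $(\eta/\gamma)^2=\lambda^2\log(1/\delta_0)/\log(1/\delta(\lambda))$. By (\ref{lambda}) and $s!\geq(s/e)^s$, we have $\sum_{j\leq s}\mu_j^2\leq s\gamma^2\lambda^2$, and $\mu_j\leq\gamma\lambda$ for $j>s$. The Cauchy--Schwarz and H\"older inequalities give
\[
H(v)\leq\gamma\lambda\sqrt s\cdot s^{1/2-1/q}\norm{v}_q+\gamma T(v)=\gamma\Lambda\norm{v}_q+\gamma T(v).
\]
Since also $\eta\leq\gamma K$, (\ref{noise}) holds on $\Omega$ and Lemma \ref{key} applies.

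Now (\ref{key1}) is (\ref{l1}), which gives (\ref{l2}) at $\beta=\beta^*$. Dividing (\ref{key3}) by $\Lambda$ and using $\rho\geq\gamma$ gives (\ref{l4}). Replacing $\tau$ by $0$ only shrinks the cone, so the hypotheses persist, and (\ref{key2}) then gives (\ref{l3}). \hfill$\square$

\section{Slope estimator}

We now take the weights
\begin{align}
\lambda_j=A\sigma\sqrt{\frac{\log(2p/j)}{n}},\qquad A\geq\frac{4+\sqrt2}{\gamma}, \label{weights}
\end{align}
together with the weighted RE condition of \cite{zhou2021}.

\begin{definition}[$WRE(q,s,c_0)$ condition]
Every column of $X$ has $\norm{\cdot}_n$ norm at most $1$, and
\[
\nu_q(s,c_0):=\min\Big\{\frac{\norm{Xv}_n}{\norm{v}_q}:\ v\neq0,\ \norm{v}_*\leq(1+c_0)\Lambda_q(s)\norm{v}_q\Big\}>0.
\]
\end{definition}

\begin{theorem}[Theorem 2 in \cite{zhou2021}]\label{slope}
Suppose that $WRE(q,s,c_0(\gamma,\tau))$ and (\ref{weights}) hold, and set
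\[
C'_{\gamma,\tau}=(1+\gamma+\tau)^2\left(\frac{\log(1/\delta_0)}{s\log(2p/s)}\vee\frac{1}{\nu_q^2(s,c_0(\gamma,\tau))}\right).
\]
On $\Omega$, for all $f\in\mathbb{R}^n$ and $\beta\in\mathbb{R}^p$, the Slope estimator obeys
\begin{align}
2\tau\norm{\hb-\beta}_*+\norm{X\hb-f}_n^2\leq\norm{X\beta-f}_n^2+C'_{\gamma,\tau}\Lambda_q^2(s)+4\sigma_s(\beta)_*. \label{s1}
\end{align}
When $f=X\beta^*$, it also obeys, on $\Omega$,
\begin{align}
\norm{\hb-\beta^*}_*&\leq\frac{C'_{\gamma,\tau}}{2\tau}\Lambda_q^2(s)+\frac2\tau\sigma_s(\beta^*)_*, \label{s2}\\
\norm{\hb-\beta^*}_q&\leq\frac{C'_{\gamma,0}}{1+\gamma}\Lambda_q(s)\quad\text{if $\beta^*$ is $s$-sparse}, \label{s3}\\
\norm{\hb-\beta^*}_q&\leq\Big(\frac{2}{1+\gamma}\vee\frac{1-\gamma-\tau}{4\tau}\Big)C'_{\gamma,\tau}\Lambda_q(s)+\Big(\frac{1}{1+\gamma}\vee\frac{1-\gamma-\tau}{\tau}\Big)\frac{\sigma_s(\beta^*)_*}{\Lambda_q(s)}. \label{s4}
\end{align}
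\end{theorem}

\noindent{\bf Proof.} Choose $K$ so that $M^2=C'_{\gamma,\tau}\Lambda^2$. Then $K\geq\Lambda/\nu_q(s,c_0)$, which gives (\ref{design}). From $\mu_j\leq\gamma\lambda_j$, (\ref{tail}) and $\Lambda\geq s^{1-1/q}\lambda_s\geq\sqrt s\,\lambda_s$, we get
\[
H(v)\leq\gamma\norm{v}_*\leq\gamma\Lambda\norm{v}_q+\gamma T(v),\qquad
\eta^2=\mu_s^2\,\frac{\log(1/\delta_0)}{\log(2p/s)}\leq\gamma^2\Lambda^2\frac{\log(1/\delta_0)}{s\log(2p/s)}\leq\gamma^2K^2.
\]
So (\ref{noise}) holds on $\Omega$ and Lemma \ref{key} applies. As $T(\cdot)\leq\sigma_s(\cdot)_*$, (\ref{key1}) gives (\ref{s1}) and (\ref{s2}), and (\ref{key3}) gives (\ref{s4}). With $\tau$ replaced by $0$ as before, (\ref{key2}) gives (\ref{s3}). \hfill$\square$

\section{Probability of the Noise Event}

The proofs of Theorems \ref{lasso} and \ref{slope} are complete and do not use this section. That their conclusions hold with high probability is the content of Theorem 4.1 in \cite{bellec2018}, which \cite{zhou2021} quotes without proof. We include a brief proof. It takes from \cite{bellec2018} the exponential moment and the plan of starting from an event of probability $1/2$, and it uses the standard bound of order statistics by an exponential sum.

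We need one consequence of the Gaussian isoperimetric inequality \cite{borell1975,sudakov1978}: if $B\subset\mathbb{R}^n$ is closed, $P(\xi\in B)\geq1/2$ and $x\geq0$, then the Euclidean distance from $\xi$ to $B$ is at most $\sigma x$ with probability at least $1-\frac12e^{-x^2/2}$.

\begin{lemma}[Theorem 4.1 in \cite{bellec2018}]
If every column of $X$ has $\norm{\cdot}_n$ norm at most $1$, then $P(\Omega)\geq1-\delta_0/2$.
\end{lemma}

\noindent{\bf Proof.} Let $g(z)=X^Tz/(\sigma\sqrt n)$ and $B=\{z\in\mathbb{R}^n:\sum_{j=1}^p\exp(3g_j(z)^2/8)\leq4p\}$. Each $g_j(\xi)$ is centered Gaussian with variance at most $1$, so $E\exp(3g_j(\xi)^2/8)\leq2$, and $P(\xi\in B)\geq1/2$ by Markov's inequality. For $z\in B$ and every $j$,
\[
\exp\big(3g_j^\sharp(z)^2/8\big)\leq4p/j\leq(2p/j)^2,\qquad\text{so that}\qquad g_j^\sharp(z)\leq4\sqrt{\log(2p/j)}.
\]
With probability at least $1-\delta_0/2$ we can write $\xi=z+w$ with $z\in B$ and $\norm{w}_2\leq\sigma\sqrt{2\log(1/\delta_0)}$. In that case, for all $v\in\mathbb{R}^p$,
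\[
\frac1n\xi^TXv\leq\frac{\sigma}{\sqrt n}\sum_{j=1}^pg_j^\sharp(z)v_j^\sharp+\norm{w}_n\norm{Xv}_n\leq\frac{4H(v)+\sqrt2\,G(v)}{4+\sqrt2}\leq H(v)\vee G(v),
\]
and so $\Omega$ occurs. \hfill$\square$

\section{Conclusion}

The eight bounds in the two main theorems of \cite{zhou2021} all follow from inequality (\ref{master}) and one comparison. Lemma \ref{key} also gives slightly more than those theorems state. The entry $\frac{1-\gamma-\tau}{4\tau}$ can be deleted from the first maximum in (\ref{l4}) and (\ref{s4}), so the stochastic term there stays bounded as $\tau\to0$. For Slope, the remainder $\sigma_s(\beta)_*$ can be replaced throughout by the smaller tail sum $\sum_{j>s}\lambda_j\beta_j^\sharp$.

\end{document}
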